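\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{\textbf{Window recovery from irregular samples\\ by Rolle's theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the window recovery theorem of Geoga
and Beckman, which states that a weighted Fourier sum on arbitrary sampling
locations can reproduce the transform of a window with superexponentially small
error. The weights are explicit and the error estimate comes from Rolle's
theorem. No nonuniform Fourier system is solved and no complex analysis is used.
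The original statement has an off-by-one in its exponent, which makes it false
for very narrow frequency bands. Our bound is stronger than the corrected
statement in all cases. A variant of the argument gives even the uncorrected
constant once the maximum frequency times the length of the sampling interval is
at least $1/\pi$. We close with a finite-sample version of the accompanying
aliasing bound for fixed weights, and with two examples.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $Y(x)$ be a mean-zero, weakly stationary process with spectral density $S$,
observed at locations $a \le x_1 < \dots < x_n \le b$. Given weights
$\bal \in \R^n$, the estimator
$\hat S(\xi) = |\sum_j \alpha_j e^{-2\pi i \xi x_j} Y(x_j)|^2$ has mean
$(|H_{\bal}|^2 * S)(\xi)$, where
\begin{equation*}
  H_{\bal}(\omega) = \sum_{j=1}^n \alpha_j e^{-2\pi i \omega x_j}.
\end{equation*}
Its bias therefore depends on how well $H_{\bal}$ is concentrated near the
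origin. Geoga and Beckman~\cite{gb} fix a real window $g \in L^1([a,b])$ with a
concentrated transform
\begin{equation*}
  G(\omega) = \int_a^b e^{-2\pi i \omega x} g(x) \dif x,
\end{equation*}
and look for weights with $H_{\bal} \approx G$ on a band $[-\Omega,\Omega]$.
Throughout, we write
\begin{equation*}
  c := \pi\Omega(b-a), \qquad N_{\bal} := \|g\|_{L^1([a,b])} + \|\bal\|_1 .
\end{equation*}
The result on which their estimator rests, \cite[Theorem 1]{gb}, asserts that for
all locations and every $\rho > 1$ some $\bal \in \R^n$ satisfies
\begin{equation} \label{eq:gb}
  \|H_{\bal} - G\|_{L^\infty([-\Omega,\Omega])} \le B(\rho)\, N_{\bal},
  \qquad
  B(\rho) := \frac{4\rho^{-n}}{\rho-1}
  \exp\Big\{\frac c2\,(\rho+\rho^{-1})\Big\}.
\end{equation}

The only earlier proof we know of is the original one. It solves the linear
system $H_{\bal}(\omega_k) = G(\omega_k)$ at $n$ Chebyshev frequencies, continues
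the residual into the complex plane, bounds it on a Bernstein ellipse, and
invokes the convergence theorem for Chebyshev interpolants of analytic functions
\cite[Theorem 8.2]{atap}. Two of these steps need repair. The linear system may
have no solution. Also, $n$ nodes give an interpolant of degree $n-1$, so the
convergence theorem supplies $\rho^{-(n-1)}$ in place of $\rho^{-n}$. We call
\eqref{eq:gb} with $\rho B(\rho)$ in place of $B(\rho)$ the \emph{corrected
statement}. Section~\ref{sec:demo} shows that some correction is unavoidable.

In this work we require the weights to integrate polynomials in $x$ exactly,
instead of matching $G$ at selected frequencies. Such weights always exist, and
the theorem reduces to approximating one exponential by a polynomial. The
ingredients are classical. Bounding the error of an exact rule by subtracting a
polynomial is a standard argument in quadrature~\cite{polya,dr}; see
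\cite{austin,yu} for its trigonometric form on perturbed grids and
\cite{glaubitz} for exact rules on scattered nodes with general weight functions.
The interpolation remainder we use is a textbook one \cite[Chapter 3]{davis}, and
Chebyshev interpolation of the Fourier kernel is familiar from butterfly
algorithms~\cite{cdy,lcl}. Our contribution is to observe that these tools
replace the whole of the original argument and sharpen its conclusion.

\section{A direct approach to window recovery} \label{sec:method}

Theorem~\ref{thm:main} and its one-line corollary make up the new proof of the
recovery theorem. The two later subsections are supplements, and nothing in the
first depends on them. The theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Weight design} \label{sec:weights}

Let $\ell_j(x) = \prod_{k \ne j} (x-x_k)/(x_j-x_k)$ be the Lagrange polynomials
of the sampling locations. We use the corresponding interpolatory quadrature rule
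for the weight function $g$.

\begin{theorem} \label{thm:main}
  Let $a \le x_1 < \dots < x_n \le b$, let $g \in L^1([a,b])$ be real, and set
  $\alpha_j = \int_a^b \ell_j(x) g(x) \dif x$. Then $\bal \in \R^n$, and for
  every $\Omega > 0$,
  \begin{equation} \label{eq:main}
    \|H_{\bal} - G\|_{L^\infty([-\Omega,\Omega])}
    \le \frac{2\,(c/2)^n}{n!}\, N_{\bal}.
  \end{equation}
\end{theorem}

The parameter $\rho$ enters only when the factorial is traded for a geometric
rate.

\begin{corollary} \label{cor:rho}
  For every $\rho > 1$, the weights of Theorem~\ref{thm:main} satisfy
  \begin{equation*}
    \|H_{\bal} - G\|_{L^\infty([-\Omega,\Omega])}
    \le 2\rho^{-n} e^{c\rho/2} N_{\bal}
    \le \frac{\rho-1}{2}\, B(\rho)\, N_{\bal}.
  \end{equation*}
  In particular, the corrected statement holds for all $\rho > 1$, and
  \eqref{eq:gb} itself holds for $1 < \rho \le 3$.
\end{corollary}
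\begin{proof}
  The number $(c\rho/2)^n/n!$ is one term of the series for $e^{c\rho/2}$.
\end{proof}

The value used in~\cite{gb} is $\rho = 3$. Since $3\pi/(2\log 3) < 4.3$ and
$2\cdot 3^{-35} < 10^{-16}$, Corollary~\ref{cor:rho} gives an error of at most
$10^{-16} N_{\bal}$ whenever
\begin{equation*}
  \Omega \le \frac{n-35}{4.3\,(b-a)}.
\end{equation*}
This contains \cite[Corollary 1]{gb}, which has $5$ in place of $4.3$.

The same argument has two further consequences, both checked in the appendix.
First, \eqref{eq:main} also holds for any solution of the linear system
of~\cite{gb}, so it covers the weights defined there whenever they exist. Second,
the weights of Theorem~\ref{thm:main} satisfy
\begin{equation} \label{eq:absolute}
  \|H_{\bal} - G\|_{L^\infty([-\Omega,\Omega])}
  \le \frac{(2c)^n}{n!}\, \|g\|_{L^1([a,b])}.
\end{equation}
On a fixed band the absolute error thus decays superexponentially, however fast
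$\|\bal\|_1$ grows.

\subsection{Recovering the uncorrected constant} \label{sec:constant}

Although the original argument does not give \eqref{eq:gb} as written, the
inequality is true outside a degenerate range. To gain the missing factor, we
repeat the proof of Theorem~\ref{thm:main} with all polynomials divided by one
fixed quadratic. The result is a rational interpolatory rule of the kind studied
in~\cite{rational}.

\begin{theorem} \label{thm:printed}
  Let the locations and the window be as in Theorem~\ref{thm:main}, and suppose
  that $c \ge 1$. Then there is a single $\bal \in \R^n$ for which \eqref{eq:gb}
  holds for every $\rho > 1$.
\end{theorem}

Hence \eqref{eq:gb} can fail only if $\rho > 3$ and $c < 1$, and
Section~\ref{sec:narrow} gives such a failure. When $c < 1$, the entire band
$[-\Omega,\Omega]$ is narrower than the frequency resolution $1/(b-a)$ of the
record.

\subsection{Bounding the aliasing bias} \label{sec:alias}

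Frequencies outside the controlled band contribute the bias
\begin{equation*}
  \varepsilon(\xi) = \int_{|\omega-\xi|>\Omega}
  |H_{\bal}(\omega-\xi)|^2 S(\omega) \dif\omega .
\end{equation*}
For random locations, \cite[Theorem 2]{gb} bounds the tail of
$\varepsilon(\xi)$. Its derivation treats the weights as constants and replaces
$H_{\bal}(\omega)$ by a Gaussian limit for large $n$ and $\omega$. We also take
the weights to be constants, but replace both limits by one explicit inequality.

\begin{theorem} \label{thm:alias}
  Let $x_1,\dots,x_n$ be i.i.d., and put
  $\delta = \sup_{|\omega|>\Omega} |\E e^{2\pi i\omega x_1}|$. Let
  $\bal \ne \bm{0}$ be nonrandom with $40\,\delta\|\bal\|_1 \le \|\bal\|_2$, and
  suppose that $\sigma := \int_{|\omega-\xi|>\Omega} S(\omega)\dif\omega$ is
  positive. Then for all $\beta > 0$,
  \begin{equation*}
    P\{\varepsilon(\xi) \ge \beta S(\xi)\}
    \le 2\exp\Big\{-\frac{\beta S(\xi)}{2\|\bal\|_2^2\,\sigma}\Big\}.
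  \end{equation*}
\end{theorem}

The conclusion has the same constants as in~\cite{gb}. By Cauchy--Schwarz, the
hypothesis on the weights holds automatically if $\delta \le 1/(40\sqrt n)$. This
is so for any sampling density once $\Omega$ is large enough. For uniform
sampling on $[a,b]$ we have $\delta \le 1/c$, so $c \ge 40\sqrt n$ suffices.

The proof keeps the Jensen step of~\cite{gb}, credited there to R.~Dudeja. The
central limit theorem is replaced by the standard device of linearizing a square
with an auxiliary Gaussian \cite[Chapter 2]{wainwright}. For exactly uniform
phases, a sharp exponential moment bound is due to Pe\v{s}kir~\cite{peskir}. We
stress that Theorem~\ref{thm:alias}, like the derivation it replaces, does not
cover weights computed from the same random locations.

\section{Worked demonstrations} \label{sec:demo}

The following examples illustrate the two repairs mentioned in the introduction.
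In both, $[a,b] = [0,1]$ and $g \equiv 1$.

\subsection{An unsolvable Fourier system}

Take $x_1 = 0$, $x_2 = 1$ and $\Omega = 1/\sqrt2$. The two Chebyshev frequencies
are $\pm\frac12$. Every choice of weights gives
$H_{\bal}(\frac12) = H_{\bal}(-\frac12) = \alpha_1 - \alpha_2$, while
$G(\pm\frac12) = \mp 2i/\pi$. No weights match $G$ at both frequencies.
Theorem~\ref{thm:main} still applies, with $\alpha_1 = \alpha_2 = \frac12$.

\subsection{Failure of the uncorrected constant on a narrow band}
\label{sec:narrow}

Take $n = 1$, $x_1 = 0$, $c = 0.01$ and $\rho = 100$. Then
$H_{\bal} \equiv \alpha_1$ and $B(\rho) = 4e^{0.50005}/9900 < 10^{-3}$. Suppose
that \eqref{eq:gb} holds. At $\omega = 0$ it gives
$|\alpha_1 - 1| \le 10^{-3}(1+|\alpha_1|)$, so $|\alpha_1| < 2$ and the right side
of \eqref{eq:gb} is less than $0.003$. It follows that
$|G(\Omega) - G(0)| < 0.006$. This contradicts
\begin{equation*}
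  |\operatorname{Im} G(\Omega)| = \int_0^1 \sin(2cx)\dif x
  = \frac{\sin^2 c}{c} > 0.009 .
\end{equation*}

\section{Discussion} \label{sec:discussion}

Window recovery follows from two facts: any $n$ distinct locations carry a rule
that is exact on polynomials of degree less than $n$, and such polynomials
approximate every exponential in the band to within $2(c/2)^n/n!$. Neither fact
depends on the spacing of the locations. The spacing does govern the size of the
weights. Interpolatory weights can be exponentially large, and we do not propose
them as a numerical substitute for the solvers of~\cite{gb}. The proof of
\eqref{eq:main} applies, with $m$ in place of $n$, to any rule that is exact in
degrees less than $m$, so spare samples can be spent on reducing the norm of the
weights as in~\cite{glaubitz}. We leave open a rigorous aliasing bound for weights
that depend on the locations.

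\appendix

\section{Proofs} \label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

Write $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$. The Chebyshev
polynomial $T_n(\cos\theta) = \cos n\theta$ has $n$ distinct zeros in $[-1,1]$,
leading coefficient $2^{n-1}$, and $\|T_n\|_\infty = 1$. We include the usual
proof of the interpolation remainder bound.

\begin{lemma} \label{lem:rolle}
  Let $f : [-1,1] \to \C$ be smooth, and let $q$ be the polynomial of degree less
  than $n$ that agrees with $f$ at the zeros of $T_n$. Then
  $\|f - q\|_\infty \le \|f^{(n)}\|_\infty / (2^{n-1} n!)$.
\end{lemma}
\begin{proof}
  Fix $x \in [-1,1]$ with $T_n(x) \ne 0$, and write $f(x) - q(x) = \kappa T_n(x)$.
  Multiplying $f$ and $q$ by a constant of modulus one, we may take $\kappa$ real.
  Then $\re(f-q) - \kappa T_n$ has $n+1$ distinct zeros, so by Rolle's theorem its
  $n$-th derivative $\re f^{(n)} - \kappa\, 2^{n-1} n!$ has a zero. Thus
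  $|f(x) - q(x)| \le |\kappa| \le \|f^{(n)}\|_\infty/(2^{n-1} n!)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Map $[a,b]$ affinely onto $[-1,1]$, carrying along the locations and the
  measure $g(x)\dif x$. This preserves $\bal$ and $N_{\bal}$. Up to a factor of
  modulus one, $H_{\bal}(\omega) - G(\omega)$ is then the quadrature error
  \begin{equation*}
    L(f) := \sum_{j=1}^n \alpha_j f(x_j) - \int_{-1}^1 f(x) g(x) \dif x
  \end{equation*}
  for $f(x) = e^{-i\tau x}$, where $\tau = \pi(b-a)\omega \in [-c,c]$. Take $q$
  from Lemma~\ref{lem:rolle}. Since $q = \sum_j q(x_j)\ell_j$, the choice of
  weights gives $L(q) = 0$. Therefore
  \begin{equation*}
    |L(f)| = |L(f-q)| \le \|f-q\|_\infty\, N_{\bal}
    \le \frac{c^n}{2^{n-1} n!}\, N_{\bal}. \qedhere
  \end{equation*}
\end{proof}

\subsection*{Proof of the remarks in Section~\ref{sec:weights}}

If $\bal$ instead solves the linear system of~\cite{gb}, then
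$F(u) := L(x \mapsto e^{-icux})$ vanishes at the zeros of $T_n$, and
$\|F^{(n)}\|_\infty \le c^n N_{\bal}$. Lemma~\ref{lem:rolle} applied to $F$, for
which $q = 0$, gives \eqref{eq:main}.

For \eqref{eq:absolute}, let $q$ interpolate $f(x) = e^{-i\tau x}$ at the $x_j$
themselves, so that $L(f) = -\int (f-q) g$. In the proof of
Lemma~\ref{lem:rolle}, replace $T_n$ by $\prod_j (x-x_j)$, which is monic and
bounded by $2^n$. This gives $\|f-q\|_\infty \le (2c)^n/n!$. \qed

\subsection*{Proof of Theorem~\ref{thm:printed}}

\begin{proof}
  Put $m = n+1$. Minimizing over $\rho > 0$ and then using Stirling's bound
  $m! \ge \sqrt{2\pi m}\,(m/e)^m$, we find
  \begin{equation} \label{eq:lower}
    B(\rho) \ge 4\rho^{-m} e^{c\rho/2}
    \ge 4\Big(\frac{ec}{2m}\Big)^{m}
    \ge \frac{c^{n+1}}{2^{n-1} n!} \sqrt{\frac{2\pi}{n+1}} .
  \end{equation}
  If $n+1 \le 2\pi c^2$, the claim follows from Theorem~\ref{thm:main}. Otherwise
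  $n + 1 > 2\pi c^2 \ge 2\pi c \ge 2\pi$, so $n \ge 6$ and $c \le n/5$.

  Work on $[-1,1]$ with $f$ and $L$ as before, but now set
  \begin{equation*}
    v(x) = 1 + \frac{c^2x^2}{n(n-1)}, \qquad
    \alpha_j = v(x_j) \int_{-1}^1 \frac{\ell_j(x)}{v(x)}\, g(x) \dif x .
  \end{equation*}
  Then $L(q/v) = 0$ for every polynomial $q$ of degree less than $n$. Take $q$ from
  Lemma~\ref{lem:rolle} applied to $vf$. Since $v \ge 1$,
  \begin{equation} \label{eq:rational}
    |L(f)| = \Big|L\Big(\frac{vf - q}{v}\Big)\Big|
    \le \frac{\|(vf)^{(n)}\|_\infty}{2^{n-1} n!}\, N_{\bal}.
  \end{equation}
  Leibniz's rule and $f'' = -\tau^2 f$ give
  \begin{equation*}
    (vf)^{(n)} = (c^2-\tau^2) f^{(n-2)} + \frac{2c^2x}{n-1} f^{(n-1)}
    + \frac{c^2x^2}{n(n-1)} f^{(n)} .
  \end{equation*}
  On $|\tau| \le c$, the quantity $(c^2-\tau^2)|\tau|^{n-2}$ is largest when
  $\tau^2 = (1-2/n)c^2$, so it is at most $2c^n/n$. Using $1 \le c \le n/5$, we
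  obtain
  \begin{equation*}
    \|(vf)^{(n)}\|_\infty
    \le \frac{2c^n}{n} + \frac{2c^{n+1}}{n-1} + \frac{c^{n+2}}{n(n-1)}
    \le \frac{4.2\, c^{n+1}}{n-1}
    \le c^{n+1}\sqrt{\frac{2\pi}{n+1}} .
  \end{equation*}
  The last step holds because $(n-1)^2/(n+1) \ge 25/7 > 4.2^2/(2\pi)$ for
  $n \ge 6$. Combining this with \eqref{eq:rational} and \eqref{eq:lower} gives
  \eqref{eq:gb}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:alias}}

\begin{proof}
  Rescale $\bal$ and $S$ so that $\|\bal\|_2 = \sigma = 1$. We must show that
  $P\{\varepsilon(\xi) \ge u\} \le 2e^{-u/2}$ for all $u \ge 0$. Fix
  $|\omega| > \Omega$, and write $Z_j = e^{-2\pi i\omega x_j}$ and
  $H = \sum_j \alpha_j Z_j$. Then $|\E Z_j^k| \le \delta$ for every integer
  $k \ne 0$.

  Let $z \in \C$ and $r = |z|$. Expand
  $e^{\re(zZ_j)} = e^{zZ_j/2}\, e^{\bar z Z_j^{-1}/2}$ as a double series. The
  terms free of $Z_j$ sum to $\sum_k (r/2)^{2k}/(k!)^2 \le e^{r^2/4}$. The
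  remaining terms have total expectation at most
  $\delta(e^r - 1) \le \delta r e^r \le e\delta r\, e^{r^2/4}$. Hence
  $\E e^{\re(zZ_j)} \le \exp\{r^2/4 + e\delta r\}$, and independence gives
  \begin{equation*}
    \E e^{\re(zH)} \le \exp\Big\{\frac{r^2}{4} + \frac{er}{40}\Big\}
    \le \exp\Big\{\frac{4r^2}{15} + 0.07\Big\},
  \end{equation*}
  where we used $er/40 \le r^2/60 + 15(e/40)^2$.

  Now average over a random $z$ whose real and imaginary parts are independent
  centered Gaussians of variance $3/2$. Then $r^2$ is exponential with mean $3$,
  and we get
  \begin{equation*}
    \E e^{3|H|^2/4} \le 5e^{0.07} < 2e .
  \end{equation*}
  Because $\sigma = 1$, the bias $\varepsilon(\xi)$ is an average of such variables
  $|H|^2$. Jensen's inequality yields $\E e^{3\varepsilon(\xi)/4} \le 2e$. For
  $u \ge 4$, Markov's inequality then gives
  $P\{\varepsilon(\xi) \ge u\} \le 2e^{1-3u/4} \le 2e^{-u/2}$.

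  For $1 \le u \le 4$, use instead
  $\E|H|^2 \le 1 + \delta^2\|\bal\|_1^2 < 1.01$. It gives
  $P\{\varepsilon(\xi) \ge u\} \le 1.01/u \le 2e^{-u/2}$, since
  $2ue^{-u/2} \ge 8e^{-2} > 1.08$ on this interval. For $u < 1$ the claimed bound
  exceeds one.
\end{proof}

\end{document}
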